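# Sharp input bounds for short-horizon Funnel MPC of scalar systems with relative degree two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funnel MPC with a derivative funnel is recursively feasible for scalar systems with relative degree two if the horizon $T$ and the input bound $M$ are large enough. It has been suspected that no single $M$ serves all horizons. We determine the trade-off. Let $\delta\le T$ be the time shift, $\mu\in(0,1]$ the weight of the derivative penalty and $\lambda\ge0$ the input weight. For short horizons, the required input bound is, up to constant factors,
$$1+\sqrt{\frac{\mu}{T}}+\frac{\lambda}{T^2+\lambda(T-\delta)} .$$
Sufficiency holds for every scalar $\mathcal C^2$ system with relative degree two and stable internal dynamics, every compatible pair of funnels and every compact set of initial states inside them. Necessity holds for each of these systems if the error funnel is initially shrinking and the initial states include a certain segment near its boundary. In that case a horizon-independent input bound exists if and only if $\mu=O(T)$ and $\lambda=O(T^2)$ as $T\to0$.

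## 1. Introduction

Model Predictive Control (MPC) repeatedly solves an Optimal Control Problem (OCP) on a horizon $T$ and applies the solution for a time $\delta$. Without terminal conditions, it may steer the system to a state at which the next OCP has no solution. Long horizons prevent this under suitable assumptions, see Boccia et al. (2014) and Esterhuizen et al. (2021).

Funnel MPC (FMPC) was introduced by Berger et al. (2020). Its stage cost borrows the barrier of funnel control (Ilchmann et al., 2002) to keep the tracking error $e$ within prescribed bounds. For relative degree one, Berger et al. (2022) proved that one input bound $M$ gives recursive feasibility for all horizons. Könitzer et al. (2026) obtained a port-Hamiltonian counterpart.

Dennstädt (2022) treated scalar systems with relative degree two. Following Hackl et al. (2013), he added a barrier for $\dot e$ and showed that some pair $(T,M)$ is recursively feasible. He remarked, without proof, that a horizon-independent $M$ does not seem to exist. Later schemes admit every horizon and relative degree, through feasibility constraints (Berger and Dennstädt, 2022) or a barrier on a weighted sum of error derivatives (Berger and Dennstädt, 2024; Dennstädt, 2025). They do not work with an independently prescribed funnel for $\dot e$, and their conditions are sufficient ones. We know of no published lower bound that relates $M$ to $T$.

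We prove such a lower bound, together with a matching upper bound. The lower bound concerns exact minimizers of the OCP. It holds for every system in the class of Section 2, given an initially shrinking funnel and suitable initial states. For the stage cost of Dennstädt (2022), the orders as $T\to0$ are as follows.

| Input weight | Time shift | Required input bound |
|---|---|---|
| $\lambda=0$ | any $\delta\le T$ | $T^{-1/2}$ |
| fixed $\lambda>0$ | $\delta\le T/2$ | $T^{-1}$ |
| fixed $\lambda>0$ | $\delta=T$ | $T^{-2}$ |

This confirms his suspicion. It also shows the remedy: multiplying the derivative penalty by $T$ and the input penalty by $T^2$ restores a horizon-independent bound, and no milder rescaling does.

**Notation:** We write $z_\pm=\max\{\pm z,0\}$. The $L^1$-norm of a control on its prediction interval is $\|u\|_1$. The space $W^{2,\infty}$ consists of the functions on $[0,\infty)$ that are bounded together with their first two weak derivatives.

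## 2. System class and control objective

### 2.1 System class

We consider scalar systems with relative degree two in Byrnes–Isidori form,
$$\ddot y=p(x)+\gamma(x)u,\qquad \dot\eta=q(x),\qquad x=(y,\dot y,\eta)\in\mathbb R^n,\qquad x(0)=x^0. \tag{1}$$
The functions $p,\gamma,q$ are of class $\mathcal C^2$, and $\gamma$ has no zeros. Replacing $u$ by $-u$ if necessary, we take $\gamma>0$.

The internal dynamics are assumed to be bounded-input, bounded-state (BIBS) stable. That is, for every $r>0$ there is $r'>0$ such that solutions of $\dot\eta=q(\zeta,\eta)$ with $\|\eta(0)\|+\|\zeta\|_\infty\le r$ satisfy $\|\eta\|_\infty\le r'$.

### 2.2 Control objective

Let $y_{\rm ref}\in W^{2,\infty}$ and $e=y-y_{\rm ref}$. The state is to remain in
$$\mathcal D_t=\{x:\ |y-y_{\rm ref}(t)|<\psi_0(t),\ |\dot y-\dot y_{\rm ref}(t)|<\psi_1(t)\}.$$
As in Dennstädt (2022), the boundaries $\psi_0,\psi_1\in W^{2,\infty}$ are *compatible*: for some $\varepsilon\in(0,1]$,
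$$\psi_0\ge\varepsilon,\qquad \psi_1\ge\varepsilon,\qquad \psi_1+\dot\psi_0\ge\varepsilon. \tag{2}$$
A control on an interval is *admissible* if $|u|\le M$ and its response satisfies $x(t)\in\mathcal D_t$ throughout.

## 3. Funnel MPC

For $\mu\in(0,1]$ and $\lambda\ge0$, the stage cost is
$$\ell(t,x,u)=\frac1{1-e^2/\psi_0(t)^2}+\frac{\mu}{1-\dot e^2/\psi_1(t)^2}+\lambda u^2 \tag{3}$$
on $\mathcal D_t$, and $\infty$ elsewhere. The scheme of Dennstädt (2022) is the case $\mu=1$, $\delta<T$ of the following algorithm.

**Algorithm 1 (FMPC).**
**Given:** system (1), $y_{\rm ref}$, $\psi_0,\psi_1$, weights $\mu,\lambda$, a bound $M>0$ and $x^0\in\mathcal D_0$.
**Set** $0<\delta\le T$, $t_k=k\delta$ and $k=0$.
**Steps:**

(a) Starting from $x(t_k)$, find a minimizer $u_k$ of $\int_{t_k}^{t_k+T}\ell(t,x,u)\,dt$ subject to (1) and $|u|\le M$. Stop if no control has finite cost.

(b) Apply $u_k$ on $[t_k,t_{k+1})$, increase $k$ by one and return to (a).

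The cost is finite exactly for admissible controls. Indeed, the distances to the funnel boundaries are Lipschitz in time, so the integral diverges if one of them reaches zero.

If an admissible control exists, then so does a minimizer (cf. Berger et al., 2022, Section 4). A minimizing sequence has a weak* convergent subsequence. Its responses are bounded by the BIBS property and converge uniformly, because (1) is affine in $u$. Fatou's lemma and weak lower semicontinuity of the $L^2$-norm show that the limit is optimal.

Minimizers need not be unique. A *run* is an execution of Algorithm 1 with any choice of minimizers, and it is *global* if it never stops. The response to $u_k$ on $[t_k,t_k+T]$ is the $k$-th *prediction*. A global run achieves the control objective with $|u|\le M$.

## 4. Main result

Define
$$\mathcal M=1+\sqrt{\frac\mu T}+\frac{\lambda}{T^2+\lambda(T-\delta)} .$$
For a fixed $\eta^0$ and small $h>0$, consider the initial states
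$$x^\rho=\big(y_{\rm ref}(0)+\psi_0(0)-\rho,\ \dot y_{\rm ref}(0),\ \eta^0\big),\qquad B_h=\{x^\rho:\ h/3\le\rho\le h\}.$$
At $x^\rho$ the error is at rest, at distance $\rho$ from the boundary. The set $B_h$ does not depend on the parameters of the algorithm.

**Theorem 2.** *Let the system, the reference and the funnels be as in Section 2.*

*(i) For every compact $B\subset\mathcal D_0$ there is $\overline C>0$ with the following property. If $0<\delta\le T\le1$, $\mu\in(0,1]$, $\lambda\ge0$ and $M\ge\overline C\mathcal M$, then every run starting in $B$ is global. For $T>1$ the same holds if $M\ge\overline C(1+\lambda)$.*

*(ii) Let $\dot\psi_0(0)<0$ and fix $\eta^0$. There are $\underline c,h_0>0$ and, for every $h\in(0,h_0]$, some $T_h>0$ with the following property. If $0<\delta\le T\le T_h$, $\mu\in(0,1]$, $\lambda\ge0$ and $M<\underline c\mathcal M$, then $B_h$ contains a state from which no run is global.*

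**Corollary 3.** *In the setting of (ii), let $B$ be compact with $B_h\subset B\subset\mathcal D_0$. Let $\delta\in(0,T]$, $\mu\in(0,1]$ and $\lambda\ge0$ be arbitrary functions of $T$. There is one $M$ for which all runs from $B$ are global for all small $T$ if and only if $\mu=O(T)$ and $\lambda=O(T^2)$ as $T\to0$.*

*Proof.* By Theorem 2, such an $M$ exists exactly if $\mathcal M$ stays bounded as $T\to0$. With $1/0=\infty$, we have
$$\frac12\min\Big\{\frac\lambda{T^2},\frac1{T-\delta}\Big\}\le\frac{\lambda}{T^2+\lambda(T-\delta)}\le\min\Big\{\frac\lambda{T^2},\frac1{T-\delta}\Big\}. \tag{4}$$
Since $1/(T-\delta)\ge1/T\to\infty$, the claim follows. ∎

The proof of Theorem 2 compares two distances. Stopping in front of the boundary takes a distance of order $1/M$. The optimizer postpones effective braking until the distance is of order $1/\mathcal M$.

### 4.1 Stopping distance and optimality

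Put
$$v=\dot e,\qquad d=\psi_0-e,\qquad w=-\dot d=v-\dot\psi_0 .$$
Thus $d$ is the distance to the upper boundary and $w$ is the speed of approach. The reflection $(y,y_{\rm ref},u)\mapsto(-y,-y_{\rm ref},-u)$ preserves the system class and the cost, and it exchanges the two boundaries.

We consider only trajectories that have stayed in the funnels since starting in $B$, respectively at some $x^\rho$. By the BIBS property they lie in a fixed ball. Hence there is $L\ge1$ such that, for the system and its reflection,
$$L^{-1}\le\gamma\le L,\qquad |w|,\ |\dot v-\gamma u|,\ |\dot w-\gamma u|,\ |\ddot\psi_0|,\ |\dot\psi_1|\le L. \tag{5}$$
The letters $c,C$ denote positive constants that may change between occurrences. Like $L$, they depend only on the data of Section 2 and a bound for $\|\eta(0)\|$. They never depend on $T,\delta,\mu,\lambda,M$ or $h$.

Call a point of a trajectory *safe* if $2Lw_+^2<Md$ and the reflected inequality both hold.

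**Lemma 4.** *There is $M_0$ such that (a) and (b) hold for $M\ge M_0$. Part (c) holds for every $M$.*

*(a) From a safe point there is an admissible control for all future times.*

*(b) An admissible trajectory on a compact interval of length at least $4L^2/M$ contains a safe point.*

*(c) If a trajectory is admissible for all future times, then $d\ge w_+^2/(2L(M+1))$ along it.*

*Proof.* (a) Let the point be given at time $s_1$. Put $V(t,e)=-(\psi_1(t)-\varepsilon/2)\,e/\psi_0(t)$ and $z=v-V(t,e)$. Within the funnels, $|\frac d{dt}V(t,e(t))|\le C_1$ for some constant $C_1$. Let $A=M/(2L)$, and choose $M_0$ so that $A\ge2(C_1+L)$.

Drive $z$ to zero at constant speed $A$ and then keep it there. Within the funnels this requires $|u|\le L(A+C_1+L)\le M$.

While $z>0$, we have $v>V>-\psi_1$, the difference $\psi_1-v$ increases, and $\dot w\le-A/2$. The case $z<0$ is symmetric, and $z=0$ gives $|v|<\psi_1$. So a first exit can occur only through the error funnel, say with $d(s_2)=0$.

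Then $w(s_2)\ge0$, and (2) gives $z(s_2)\ge\varepsilon/2$. Hence $z>0$ and $\dot w\le-A/2$ on $[s_1,s_2]$. It follows that $d(s_1)=\int_{s_1}^{s_2}w\le w_+(s_1)^2/A$, which contradicts safety.

(b) At a point that is unsafe for the upper boundary,
$$w>0,\qquad d\le2L^3/M. \tag{6}$$
For $M_0>2L^3/\varepsilon$, no point is unsafe for both boundaries. By connectedness, a trajectory without safe points is unsafe for the same boundary throughout, say the upper one. Then $\frac d{dt}\sqrt d\le-\frac12\sqrt{M/(2L)}$. By (6) and $d>0$, the interval is shorter than $4L^2/M$.

(c) Integrate $\dot w\ge-L(M+1)$ twice, over a time $w_+/(L(M+1))$. ∎

Lemma 4 is a stopping-distance argument, as is common in motion planning (e.g. Kousik et al., 2018). Continuing a prediction from a suitable point is also the idea of the proof in Dennstädt (2022). The sharp bounds require optimality as well.

Let $u$ be a minimizer on $[\hat t,\hat t+T]$. Along its response, the derivatives of the two barriers with respect to $e$ and $v$ are
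$$\beta_0=\frac{2e\psi_0^2}{d^2(\psi_0+e)^2},\qquad \beta_1=\frac{2v\psi_1^2}{(\psi_1^2-v^2)^2}.$$
Let $\chi=(a,b,\xi)(s,t)$ solve the variational equation
$$\partial_sa=b,\qquad \partial_sb=\big(p'(x)+u\gamma'(x)\big)\chi,\qquad \partial_s\xi=q'(x)\chi,$$
with coefficients evaluated at time $s$ and $\chi(t,t)=(0,\gamma(x(t)),0)$. Define
$$\sigma(t)=\int_t^{\hat t+T}\big(a(s,t)\beta_0(s)+\mu\, b(s,t)\beta_1(s)\big)\,ds. \tag{7}$$
Fix $R=4L^2$.

**Lemma 5.** *(a) For almost every $t$, the value $u(t)$ minimizes $\lambda\omega^2+\sigma(t)\omega$ over $|\omega|\le M$.*

*(b) There is $T_0\in(0,1]$ such that $0\le s-t\le T_0$ and $\int_t^s|u|\le R$ imply*
$$c\le b(s,t)\le C,\qquad c(s-t)\le a(s,t)\le C(s-t).$$

*Proof.* (a) This is the usual first-order condition. The response has positive distance from the funnel boundaries, so the cost is differentiable at $u$, with gradient $2\lambda u+\sigma$. The input constraint is convex and pointwise. Hence $(2\lambda u(t)+\sigma(t))(\omega-u(t))\ge0$ for almost every $t$ and all $|\omega|\le M$.

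(b) Gronwall's inequality gives $\|\chi\|\le C$, and therefore $|a|+\|\xi\|\le C(s-t)$. Variation of constants in the scalar equation for $b$ yields
$$\Big|b(s,t)-\gamma(x(t))\exp\int_t^s(\partial_{\dot y}p+u\,\partial_{\dot y}\gamma)\Big|\le C(s-t).$$
The exponent is bounded. This proves the bounds on $b$ for small $T_0$, and integration gives those on $a$. ∎

### 4.2 The upper bound

The key fact is that an optimal prediction which ends close to the boundary, and is not retreating from it quickly, must have been braking except on a short final interval.

**Lemma 6.** *After decreasing $T_0$, there are $c_0,c_1,C_0>0$ with the following property. Let $T\le T_0$, $0<D\le c_0$ and $MD^2\le c_0$. Suppose that the response to a minimizer $u$ ends with $d\le D$ and $w\ge-\varepsilon/4$. Then $\|u\|_1\le R$, and*
$$\sigma(t)\ge\frac{c_1\tau^2}{D(D+\tau)}\qquad\text{whenever }\ \tau:=\hat t+T-t\in[C_0\mu D^2,\,T]. \tag{8}$$

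*Proof.* On the horizon, $d(t)\le D+L\tau\le\varepsilon/2$ if $c_0$ and $T_0$ are small. Hence $e\ge\psi_0/2$ and $\beta_0\ge c/d^2$. Wherever $w\ge-\varepsilon/2$, condition (2) gives $v\ge-\psi_1+\varepsilon/2$, so that $\beta_1\ge-C$.

Let $I=[t_*,\hat t+T]$ be the largest final subinterval of the horizon on which $w\ge-\varepsilon/2$ and $\int_I|u|\le R$. For $t\in I$, Lemma 5(b) gives
$$\sigma(t)\ge c\int_0^{\tau}\frac{\tau-r}{(D+Lr)^2}\,dr-C\mu\tau\ge\frac{2c_1\tau^2}{D(D+\tau)}-C\mu\tau .$$
For the last step, restrict the integral to $r\le\tau/2$. Next, observe that
$$\frac{\tau}{D(D+\tau)}\ge\frac12\min\Big\{\frac\tau{D^2},\frac1D\Big\}.$$
Choose $C_0=2C/c_1$ and $c_0\le1/C_0$. Since $\mu\le1$, inequality (8) holds for $t\in I$.

By Lemma 5(a), $u\le0$ wherever $\sigma>0$. Thus $\int_Iu_+\le C_0MD^2\le C_0c_0$. Decrease $c_0$ and $T_0$ until $L(T_0+C_0c_0)<\varepsilon/4$. Then (5) gives
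$$L\ge w(t_*)\ge-\frac\varepsilon4-LT-L\int_Iu_++\frac1L\int_Iu_->-\frac\varepsilon2+\frac1L\int_Iu_- .$$
Consequently $w(t_*)>-\varepsilon/2$ and $\int_I|u|\le2L^2+1<R$. Both inequalities are strict, so maximality of $I$ forces $t_*=\hat t$. ∎

*Proof of Theorem 2(i).* For large $\overline C$, all points of $B$ are safe, so the first OCP is solvable. By Lemma 4(a), it suffices to find a safe point on each prediction at a time in $[t_k+\delta,t_k+T]$.

If $M\ge4L^2/(T-\delta)$, Lemma 4(b) provides one. Otherwise, let first $T\le T_0$. By (4), we may assume
$$M\ge\Lambda\big(1+\sqrt{\mu/T}+\lambda/T^2\big), \tag{9}$$
where $\Lambda$ is a constant as large as we wish.

We show that (9) makes the endpoint of every prediction safe. Suppose that the endpoint of the $k$-th prediction is not. By symmetry, we may assume that it satisfies (6). Put $K_1=10L^3$. Below, Lemma 6 is applied with $D$ equal to a constant times $1/M$, so its smallness conditions hold for large $\Lambda$.

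*Case 1: $MT\ge K_1$.* Take $D=2L^3/M\le T$. By (9), $C_0\mu D^2\le T/2$ for large $\Lambda$. On the first half of the horizon, (8) gives $\sigma\ge c_1T/(8D)$. There $|u_k|=\min\{M,\sigma/(2\lambda)\}$ by Lemma 5(a). Hence
$$\|u_k\|_1\ge\min\Big\{\frac{MT}2,\frac{c_1MT^2}{64L^3\lambda}\Big\}\ge\min\Big\{5L^3,\frac{c_1\Lambda}{64L^3}\Big\}>R$$
for large $\Lambda$. This contradicts Lemma 6.

*Case 2: $MT<K_1$.* One horizon may now be too short for stopping. We show that the preceding predictions were braking too.

First we remove the dependence of the gain on the velocity. For $|\omega|\le L$, let
$$\bar\gamma(\omega)=\gamma\big(y(t_k),\ \omega+\dot\psi_0(t_k)+\dot y_{\rm ref}(t_k),\ \eta(t_k)\big),\qquad G(w)=\int_0^w\frac{d\omega}{\bar\gamma(\omega)} .$$
The function $G$ is increasing. By compactness, there is a constant $\Gamma\ge1$ with $|G|\le\Gamma$ and $G(-\varepsilon/4)\le-1/\Gamma$. Put
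$$K_2=K_1+8\Gamma,\qquad K_3=2L^3+L(K_2+2K_1),\qquad \theta=\frac1{4K_1\Gamma},$$
and let $J=\{0\le j\le k:\ t_k-t_j\le K_2/M\}$.

By (5) and (6), all predictions with index in $J$ satisfy $d\le D:=K_3/M$. The set $B$ has positive distance from the boundary, so $0\notin J$ for large $\Lambda$.

Along these predictions, $y$, $\eta$, $\dot\psi_0$ and $\dot y_{\rm ref}$ differ from their values at $t_k$ by at most $C/M$. Therefore $|\gamma(x)-\bar\gamma(w)|\le C/M$. With (5) and $|u|\le M$, we obtain a constant $C_2$ such that
$$\Big|\frac d{dt}G(w)-u\Big|\le C_2 . \tag{10}$$

Call $j\in J$ *braking* if $u_j=-M$ almost everywhere on $[t_j,t_j+(1-\theta)T]$. We claim that $j$ is braking whenever its prediction ends with $w\ge-\varepsilon/4$. Indeed, for large $\Lambda$, (9) gives $C_0\mu D^2\le\theta T$. For $\tau\ge\theta T$, (8) and (9) then give
$$\sigma\ge\frac{c_1\theta^2T^2M^2}{K_3(K_3+K_1)}>2\lambda M ,$$
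and Lemma 5(a) proves the claim. In particular, $k$ is braking.

We now prove by downward induction on $j\in J$ that
$$G(w(t_j))\ge(1-2\theta)MT-C_2T+\tfrac14M(t_k-t_j). \tag{11}$$
For $j=k$, this follows from (10), because $k$ is braking and its prediction ends with $G(w)>0$.

Assume (11) for $j+1$. The $j$-th prediction passes through $x(t_{j+1})$. By (10), its endpoint therefore satisfies
$$G(w)\ge G(w(t_{j+1}))-(M+C_2)T\ge-2\theta K_1-\frac{2C_2K_1}M\ge-\frac1\Gamma$$
for large $\Lambda$. So it ends with $w\ge-\varepsilon/4$, and $j$ is braking. Since $\delta\le T$ and $\theta\le1/4$, we have $\int_{t_j}^{t_{j+1}}u_j\le-M\delta/2$. For $M\ge4C_2$, (10) gives $G(w(t_j))\ge G(w(t_{j+1}))+M\delta/4$. This proves (11).

As $0\notin J$, the smallest $j\in J$ satisfies $t_k-t_j>K_2/M-\delta>8\Gamma/M$. Then (11) gives $G(w(t_j))>2\Gamma$, a contradiction.

*Longer horizons.* In the remaining case, $T>T_0$ and $M\ge\frac12\overline C(1+\lambda)$. The last piece of length $T_0$ of a prediction is optimal on its own interval. For large $\overline C$, both (9) and $MT\ge K_1$ hold with $T_0$ in place of $T$. Case 1, applied to this piece, shows that its endpoint is safe. ∎

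### 4.3 The lower bound

Let $\nu=-\dot\psi_0(0)/5>0$. Choose $0<h_0\le\min\{\varepsilon/2,\nu^2/L\}$ such that
$$4\nu\le-\dot\psi_0\le6\nu\quad\text{on }[0,h_0/\nu].$$
By (2), $\psi_1\ge4\nu$ on this interval. Throughout, $h\le h_0$ and $T\le\min\{T_0,h/(100\nu)\}$.

**Proposition 7.** *There is a constant $c_2>0$ such that, if any run starting in $B_h$ is global, then*
$$M\ge c_2\Big(1+\sqrt{\mu/T}+\min\{\lambda/T^2,\,1/T\}\Big). \tag{12}$$

*Proof.* Consider the closed-loop trajectory. It starts with $v=0$ and $d\le h$. On $[0,h/(2\nu)]$, the inequality $v>-2\nu$ implies $w>2\nu$. Since $d$ stays positive, there is a first time $s_2\le h/(2\nu)$ with $v(s_2)=-2\nu$. Let $s_1$ be the last earlier time with $v=-\nu$. On $[s_1,s_2]$ we have $-2\nu\le v\le-\nu$ and $w\ge2\nu$.

As $Ls_2\le\nu/2$, (5) gives
$$\int_{s_1}^{s_2}u_-\ge\frac\nu{2L}. \tag{13}$$
In particular, $M\ge\nu^2/(Lh)\ge1$. Lemma 4(c) now yields
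$$d\ge D:=\frac{\nu^2}{LM}\quad\text{on }[s_1,s_2].$$

Let $\kappa=\min\{1,\nu/(4L),\nu^2/(2L^2)\}$. If $MT>\kappa$, then (12) holds because $\mu,T\le1$. So assume $MT\le\kappa$.

Take $t\in[s_1,s_2]\cap[t_k,t_{k+1})$ and put $\tau=t_k+T-t>0$. The $k$-th prediction agrees with the closed loop at time $t$. By (5) and the choice of $\kappa$, its remaining part satisfies
$$d\ge d(t)/2,\qquad -3\nu\le v\le-\nu/2. \tag{14}$$
There $\beta_0\le C/d(t)^2$ and $\beta_1\le-c$. Since $\|u_k\|_1\le\kappa\le R$, Lemma 5(b) gives
$$\sigma(t)\le\frac{C\tau^2}{d(t)^2}-c\mu\tau. \tag{15}$$

By (13), $u<0$ on a subset of $[s_1,s_2]$ of positive measure. By Lemma 5(a), $\sigma\ge0$ almost everywhere on that set. Hence (15) implies $c\mu\le CT/D^2$, that is, $M\ge c\sqrt{\mu/T}$.

If $\lambda>0$, then $u_-\le\sigma_+/(2\lambda)$. Using (13), (15) and $\dot d\le-2\nu$, we get
$$\frac\nu{2L}\le\frac{CT^2}\lambda\int_{s_1}^{s_2}\frac{dt}{d(t)^2}\le\frac{CT^2}{2\nu\lambda D}.$$
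Thus $M\ge c\lambda/T^2$. Together with $M\ge1$, these bounds prove (12). ∎

By (4), this proves Theorem 2(ii) if $\delta\le3T/4$, or if $\lambda\le NT$ for a fixed constant $N\ge1$. We may therefore assume
$$\delta\ge3T/4,\qquad\lambda\ge NT,\qquad MT\ge c_2,\qquad M\ge1, \tag{16}$$
where the last two inequalities come from Proposition 7 and its proof. We shall choose the initial state so that the boundary is met just before the end of a horizon.

Call a point at time $\hat t\le h/(8\nu)$ *approaching* if $|v|\le\nu$ and $d\le h$. Denote its values of $d$ and $w$ by $\hat d$ and $\hat w$, so that $3\nu\le\hat w\le7\nu$. Its *phase* is
$$\phi=\frac{\hat d}{T\hat w},$$
the time to collision at constant speed, in units of $T$.

**Lemma 8.** *There is $\vartheta\in(0,1/4)$ such that the following holds under (16) for all large $N$ and small $T$. From an approaching point with $\phi>5/4$ or $\phi=1-\vartheta$, minimizers exist, and their responses satisfy*
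$$|w-\hat w|\le\hat w/8,\qquad|v|\le2\nu. \tag{17}$$

*(a) If $\phi>5/4$, the minimizer is unique and satisfies $\|u\|_1\le C(T+T^2/\hat d^2)/N$. For fixed $\hat t$, its response depends continuously on the initial point within this set.*

*(b) If $\phi=1-\vartheta$, then $d(\hat t+T)\le CT^2/(\vartheta\lambda)$.*

*The constants $C$ do not depend on $N$ or $\vartheta$.*

*Proof.* Put $r_0=\min\{1,\nu/(4L)\}$ and let $T\le\nu/(8L)$. By (5), a control with $\|u\|_1\le r_0$ changes $v$ and $w$ by at most $3\nu/8$ while its response stays in the funnels. This gives (17). It also gives $e\ge0$ and $|v|\le\psi_1/2$, and hence
$$|\beta_0|\le C/d^2,\qquad|\beta_1|\le C,\qquad\ell\le C/d+\lambda u^2 .$$

(a) Here (17) implies $d\ge\hat d-\frac98\hat wT\ge\hat d/10\ge cT$. So $u=0$ is admissible, with cost at most $C$. Every minimizer therefore satisfies
$$\|u\|_1^2\le T\int u^2\le CT/\lambda\le C/N\le r_0^2$$
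for large $N$. By (7), $|\sigma|\le C(T+T^2/\hat d^2)$. The asserted bound follows from $|u|\le|\sigma|/(2\lambda)$.

Let $u,\tilde u$ be minimizers for two such points at time $\hat t$, and put
$$\Delta=\|u-\tilde u\|_1+\|x(\hat t)-\tilde x(\hat t)\|/T .$$
Gronwall's inequality gives $\|x-\tilde x\|\le C\Delta$, and hence $|e-\tilde e|\le CT\Delta$. The derivatives $p',\gamma',q'$ are Lipschitz on bounded sets. A second application, to the variational equation, therefore gives $|b-\tilde b|\le C\Delta$ and $|a-\tilde a|\le CT\Delta$.

Since $d,\tilde d\ge cT$, we also have
$$|\beta_0|\le C/T^2,\qquad|\beta_0-\tilde\beta_0|\le CT^{-3}|e-\tilde e|\le C\Delta/T^2,\qquad|\beta_1-\tilde\beta_1|\le C\Delta .$$
Inserting these estimates in (7) yields $|\sigma-\tilde\sigma|\le C\Delta$. By Lemma 5(a), $u$ is the projection of $-\sigma/(2\lambda)$ onto $[-M,M]$. Thus $\|u-\tilde u\|_1\le C\Delta/N\le\Delta/2$ for large $N$. It follows that $\|u-\tilde u\|_1\le\|x(\hat t)-\tilde x(\hat t)\|/T$, which proves uniqueness and continuity.

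(b) Compare with the constant deceleration $\dot w=-4\vartheta\hat w/T$. It keeps $d\ge\vartheta\hat wT$. For $T\le\vartheta$, it requires $|u|\le C\vartheta/T$. If $\vartheta$ is small, this is at most $\min\{c_2,r_0\}/T$, so the control is admissible. Its cost is at most $C/\vartheta+C\lambda\vartheta^2/T$.

For $N\ge\vartheta^{-3}$, every minimizer therefore satisfies
$$\|u\|_1^2\le\frac C{\vartheta N}+C\vartheta^2\le C\vartheta^2.$$
Fix $\vartheta$ so small that this is at most $r_0^2$. Then (17) holds, and $w\ge2\nu$.

Write $d_T=d(\hat t+T)\le1$. Since $\int d^{-2}\le1/(2\nu d_T)$, formula (7) gives $|\sigma|\le CT/d_T$. Hence
$$\|u\|_1\le\frac{CT^2}{\lambda d_T}.$$
On the other hand, (5) gives
$$0<d_T\le T\big(L(\|u\|_1+T)-\vartheta\hat w\big).$$
For $T\le2\vartheta\nu/L$, this implies $\|u\|_1\ge\vartheta\nu/L$. The two bounds on $\|u\|_1$ prove (b). ∎

*Proof of Theorem 2(ii).* Assume (16), and suppose that every $x^\rho\in B_h$ has a global run. Choose $k$ with
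$$h/(9\nu)\le t_k\le h/(8\nu).$$
Let $\phi_j(\rho)$ be the phase at time $t_j$. Define recursively
$$P_0=[h/3,h],\qquad P_{j+1}=\{\rho\in P_j:\ \phi_j(\rho)>5/4\}\quad(j<k).$$

*Step 1: for $\rho\in P_i$ and $i\le k$, we have $|v|\le\nu$ on $[0,t_i]$.* This is clear for $i=0$. If it holds for $i-1$, then $x(t_0),\dots,x(t_{i-1})$ are approaching, with phases above $5/4$. From $w\ge3\nu$ and $\delta\ge3T/4$, we get $d(t_j)\ge2\nu T(i-j)$ for $j<i$. Lemma 8(a) and $iT\le\frac43t_i\le C$ give
$$\int_0^{t_i}|u|\le\frac CN\sum_{j<i}\Big(T+\frac1{(i-j)^2}\Big)\le\frac CN.$$
Thus $|v|\le Lt_i+C/N\le\nu/8+C/N\le\nu$, once $N$ is fixed large enough.

By Lemma 8(a) and induction, each $P_i$ is relatively open in $P_0$, and $x(t_i)$ and $\phi_i$ are continuous functions of $\rho\in P_i$.

*Step 2: some $\rho\in P_k$ has $\phi_k(\rho)=1-\vartheta$.* For $\rho=h$, Step 1 gives inductively $d(t_j)\ge h-7\nu t_j\ge h/8$ for $j\le k$. Hence $\phi_j\ge h/(56\nu T)>5/4$. So $h\in P_k$ and $\phi_k(h)>5/4$. In contrast, $h/3\notin P_k$, since otherwise $d(t_k)\le h/3-3\nu t_k\le0$.

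Let $\rho_*=\max(P_0\setminus P_k)$, so that $(\rho_*,h]\subset P_k$. There is $j<k$ with $\rho_*\in P_j$ and $\phi_j(\rho_*)\le5/4$. For $\rho\in P_k$, (17) and $\delta\ge3T/4$ give
$$\phi_{j+1}(\rho)\le\tfrac87\phi_j(\rho)-\tfrac34 .$$
By continuity of $\phi_j$ at $\rho_*$, the right-hand side is below $3/4$ for $\rho$ slightly above $\rho_*$. As these $\rho$ lie in $P_k$, we must have $j+1=k$. Thus $\phi_k$ takes values below $3/4$ and above $5/4$ on $(\rho_*,h]$. The intermediate value theorem gives the claim.

*Step 3.* For this $\rho$, Lemma 8(b), (17) and (5) show that at time $t_{k+1}$,
$$w\ge2\nu,\qquad d\le\frac{CT^2}{\vartheta\lambda}+L(T-\delta).$$
The run is global, so Lemma 4(c) gives $d\ge\nu^2/(LM)$ at the same time. Since $\vartheta$ is fixed,
$$M\ge\frac{c\lambda}{T^2+\lambda(T-\delta)} .$$
Together with (12), this proves $M\ge\underline c\mathcal M$. ∎

### Remark

The failure in Theorem 2(ii) is caused by the optimization. By Lemma 4(a), the tracking task itself is solvable from $B_h$ with a fixed input bound.

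Steeper barriers do not remove the obstruction. Replace the barriers in (3) by $\pi_0(e/\psi_0)+\pi_1(\dot e/\psi_1)$ and minimize over admissible controls. Here $\pi_0,\pi_1\in\mathcal C^1((-1,1))$ are even, independent of $T$, and satisfy $\pi_i'>0$ on $(0,1)$. Lemma 5, (13) and (14) remain valid. For fixed $M$, estimate (15) becomes $\sigma\le C(M)\tau^2-c\tau$. For small $T$ this is negative, which contradicts (13). So no such cost admits a horizon-independent input bound on $B_h$. The cost of Berger and Dennstädt (2024) is not of this form, because it couples $e$ and $\dot e$.

Second derivatives of $p,\gamma,q$ were used only in Lemma 8(a). Theorem 2(i), Proposition 7 and Corollary 3 therefore also hold for $\mathcal C^1$ systems.

## 5. Example

Dennstädt (2022) simulates a mass-on-car system with $y_{\rm ref}(t)=\cos t$ and
$$\psi_0(t)=3\exp(-2t)+0.1,\qquad\psi_1(t)=6\exp(-t)+0.1 .$$
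This linear system has relative degree two and stable internal dynamics (Berger et al., 2021, Section 3). Condition (2) holds with $\varepsilon=0.1$, and $\dot\psi_0(0)=-6$. Both parts of Theorem 2 apply.

The simulation uses $\mu=1$, $\lambda=5\cdot10^{-3}$ and $\delta=T/15$. With these choices, the input bound needed on $B_h$ grows like $1/T$ as $T\to0$. With the weights
$$\mu=\min\{T,1\},\qquad\lambda=5\cdot10^{-3}\min\{T,1\}^2,$$
one bound suffices for all $0<\delta\le T<\infty$.

Starting near the boundary serves to make the unknown drift $p$ negligible, and is not always needed. Take $\ddot y=u$, $y_{\rm ref}=0$, the same funnels and $x^0=(1,0)$, which has distance $2.1$ from the boundary. With $\nu=1/5$, we have $-\dot\psi_0>4\nu$ on $[0,1]$ and $\psi_0(1)<1-2\nu$. Along a global run, $v$ must therefore fall from $-\nu$ to $-2\nu$ before time $1$. This gives (13) and $M\ge\nu$. The rest of the proof of Proposition 7 applies with adjusted constants, so (12) holds for this single initial state and small $T$.

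## 6. Conclusion

For scalar systems with relative degree two and initially shrinking funnels, we determined up to constant factors the input bound that FMPC with a derivative funnel needs at short horizons, on compact sets of initial states containing $B_h$. With fixed weights the bound diverges as the horizon shrinks. It stays finite exactly when the derivative weight is $O(T)$ and the input weight is $O(T^2)$.

We did not optimize the constants. The corresponding question for several outputs remains open, since the proof of Lemma 6 uses the sign of a scalar input.
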